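\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times,geometry,enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\po}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Identifiability of nonparametric translation hidden Markov models
by the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note deals with a stationary Markov chain in $\R^d$ observed through additive noise of unknown law. Gassiat, Le Corff and Leh\'ericy proved that, under a dependency assumption and a tail assumption on the chain, the laws of the chain and of the noise are identifiable up to translation. Their proof applies Hadamard's factorization theorem in each coordinate and then assembles the results. We give a short proof, the same in every dimension, in which a single application of the maximum principle replaces both steps. It requires a slightly weaker tail assumption, and an example shows that this assumption is sharp.
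\end{abstract}

\section{Introduction}

The subject of this note is the translation hidden Markov model
\begin{equation}
\label{eq:model}
Y_i = X_i + \varepsilon_i\,,\qquad i\geq 1\,.
\end{equation}
The signal $(X_i)_{i\geq1}$ is a stationary Markov chain in $\R^d$, the noise $(\varepsilon_i)_{i\geq 1}$ is an i.i.d.\ sequence independent of the signal, and only the law of $(Y_i)_{i\geq1}$ is known. A constant can always be moved from the signal to the noise. The main theorem of \citet[Theorem~1]{GLL20} says that this is the only ambiguity, whatever the noise, provided that consecutive states are suitably dependent and that their Laplace transform has order of growth less than $2$. Our aim is to prove this theorem with only the first results of complex analysis.

For signals taking finitely many values, identifiability was obtained by \citet{GR16}, from an equation between characteristic functions in which the noise no longer appears. To solve this equation on a general state space, \citet{GLL20} compare the zeros of two candidate Laplace transforms, with all coordinates but one frozen, and invoke Hadamard's factorization theorem \citep[Chapter~5, Theorem~5.1]{SS03}. They merge the $d$ factorizations to write the quotient of the transforms as the exponential of a polynomial which is affine in each coordinate. A further growth argument removes the mixed monomials, and the remaining coefficients are shown to be real.

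Later works build on this argument. \citet{GLL22} treat signals made of two dependent blocks, and \citet{H21} allow orders of growth less than $3$ for signals without Gaussian component. For repeated measurements, where $X_1=X_2$, a problem which goes back to \citet{K67}, \citet{CGL24} use the special form of the equation to reach every finite order. We know of no earlier proof of the general theorem that avoids Hadamard's factorization.

The proof given here keeps the equation of \citet{GR16}, and recovers the noise from the signal as \citet{GLL20} do. The part in between, where the difficulty lies, is replaced. We center the signals and restrict their Laplace transforms to a line through the origin. The equation shows at once that the quotient of the two restrictions $f$ and $\tilde f$ has neither zeros nor poles. The expression $(\tilde f^{1/n}-f^{1/n})^n$ then defines an entire function with a zero of order at least $2n$ at the origin, and the maximum principle forces $f=\tilde f$. The ingredients of Hadamard's theorem (Jensen's formula, canonical products, lower bounds on the modulus) are not used, and no polynomial in several variables has to be studied.

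Section~\ref{sec:ident} states the results and explains the method, and Section~\ref{sec:discussion} discusses heavier tails. Appendix~\ref{app:main} contains the complete proof of the theorem. Appendix~\ref{app:example}, on which that proof does not depend, constructs the example.

\section{Identifiability Theorem}
\label{sec:ident}

Let $K$ be a transition kernel on $\R^d$ having exactly one stationary distribution $\mu_K$, and let $R_K$ be the law of $(X_1,X_2)$ for the stationary chain. As in \citet{GLL20}, $\po_{K,P}$ stands for the law of the observations \eqref{eq:model} when the noise has law $P$. Set
\[
\Phi(z,w)=\E\big[\rme^{z^TX_1+w^TX_2}\big]\,,\qquad F(z)=\Phi(z,0)=\Phi(0,z)\,.
\]
If $F$ is finite on $\R^d$, then $\Phi$ is finite on $\R^{2d}$ by the Cauchy--Schwarz inequality. In that case $F$ and $\Phi$ are entire functions on $\C^d$ and $\C^{2d}$. Two assumptions are made on $K$.
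\begin{itemize}
\item[\textbf{H1}] There is no $z_0\in\C^d$ for which $\Phi(z_0,\cdot)$ and $\Phi(\cdot,z_0)$ both vanish identically.
\item[\textbf{H2}] For every $u\in\R^d$, $F(u)<\infty$ and $\limsup_{r\to+\infty}r^{-2}\log F(ru)\leq 0$.
\end{itemize}
A tilde marks the objects attached to a second parameter $(\tilde K,\tilde P)$.

\begin{theo}
\label{theo:main}
Let $K$ and $\tilde K$ satisfy H1 and H2, and let $P$ and $\tilde P$ be any probability distributions on $\R^d$. If $\po_{K,P}=\po_{\tilde K,\tilde P}$, then the two parameters agree up to translation: for some $m\in\R^d$, the pair $(X_1-m,X_2-m)$ has law $R_{\tilde K}$ and $\varepsilon_1+m$ has law $\tilde P$.
\end{theo}

For $\rho>0$, write $\mu_K\in\M_\rho$ when there are constants $A,B>0$ such that $F(u)\leq A\exp(B\|u\|^\rho)$ on $\R^d$. The next result shows that the limit superior in H2 cannot be allowed to be merely finite.

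\begin{prop}
\label{prop:sharp}
There are kernels $K$ and $\tilde K$ on $\R$, each with a Lebesgue density and a unique stationary distribution, with the following properties. Both satisfy H1, neither stationary chain is i.i.d., $\mu_K$ and $\mu_{\tilde K}$ belong to $\M_2$ and are not translates of each other, and $\po_{K,\mathcal N(0,1)}=\po_{\tilde K,\delta_0}$.
\end{prop}

\bigskip\noindent
\emph{Comments on the assumptions.}
\begin{enumerate}[i)]
\item Theorem~1 of \citet{GLL20} assumes H1 together with $\mu_K,\mu_{\tilde K}\in\M_\rho$ for some $\rho<2$. The latter gives $\log F(ru)\leq\log A+B\|u\|^\rho r^\rho$, hence H2. Theorem~\ref{theo:main} therefore contains their result in full.
\item As in the original statement, the noise needs no moments, its characteristic function may vanish on an open set, and no density is required of any variable.
\end{enumerate}

\bigskip\noindent
\emph{Outline of the proof.}
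Eliminating the noise between the laws of $Y_1$ and of $(Y_1,Y_2)$ leads to the equation used by \citet{GR16} and \citet{GLL20}:
\begin{equation}
\label{eq:main}
\Phi(z,w)\,\tilde F(z)\,\tilde F(w)=\tilde\Phi(z,w)\,F(z)\,F(w)\,,\qquad z,w\in\C^d\,.
\end{equation}
It is solved in two moves.
\begin{enumerate}[i)]
\item Equation~\eqref{eq:main} is a formula for $\tilde F(z)/F(z)$ with a free parameter $w$. By H1, this parameter can be chosen so that the denominator does not vanish at a prescribed point. So the quotient has no poles, and by symmetry it has no zeros.
\item Once the signals are centered, $F$ and $\tilde F$ agree to first order at the origin. On each line through the origin, H2 and the following lemma show that they are equal.
\end{enumerate}

\begin{lem}
\label{lem:roots}
Let $f$ and $\tilde f$ be entire functions on $\C$ such that $f(0)=\tilde f(0)=1$, $f'(0)=\tilde f'(0)$, and the meromorphic function $\tilde f/f$ has neither zeros nor poles. Let $M(r)$ be the maximum of $|f|\vee|\tilde f|$ on the circle $|\zeta|=r$. If $\limsup_{r\to+\infty}r^{-2}\log M(r)\leq0$, then $f=\tilde f$.
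\end{lem}

The statement of the lemma belongs to the classical theory of entire functions; what matters here is that it has a direct proof of a few lines, given in Appendix~\ref{app:lemma}. That proof combines two old devices: dividing by a power of the variable before using the maximum principle, as in Schwarz's lemma, and estimating an $n$th power before letting $n$ grow, as in Landau's power trick.

The Markov property plays no role in the argument. It also proves the two-block theorem of \citet{GLL22}, with H2 as the tail assumption.

\begin{cor}
\label{cor:blocks}
Let $(X_1,X_2)\in\R^{d_1}\times\R^{d_2}$, $\varepsilon_1\in\R^{d_1}$ and $\varepsilon_2\in\R^{d_2}$ be independent. Suppose that the Laplace transforms $F_1$ and $F_2$ of $X_1$ and $X_2$ satisfy H2, and that none of the functions $\Phi(z_0,\cdot)$, $z_0\in\C^{d_1}$, and $\Phi(\cdot,w_0)$, $w_0\in\C^{d_2}$, vanishes identically. Within this class, the law of $(X_1+\varepsilon_1,X_2+\varepsilon_2)$ determines those of $(X_1,X_2)$ and $(\varepsilon_1,\varepsilon_2)$, up to opposite translations in $\R^{d_1+d_2}$.
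\end{cor}

\section{Discussion}
\label{sec:discussion}

The proof shows where the exponent $2$ comes from. A translation lets one match the first derivatives of $f$ and $\tilde f$ at the origin, but not the second. This gains a factor $r^{-2}$ in the maximum principle, and H2 says precisely that this factor outweighs $\log M(r)$.

By Proposition~\ref{prop:sharp}, the Markov property does not allow one to go further. In particular, Theorem~2 of \citet{GLL20}, which asserts identifiability for $d=1$ and $\rho<3$ when the kernels have densities, does not hold as stated. The example also contradicts their Lemma~1, according to which a chain with a transition density must be i.i.d.\ if it remains Markov after Gaussian white noise is added. In the proof of that lemma, an identity that has already been integrated in a variable $v$ is multiplied by a test function which depends on $v$. Their Theorem~1 and their consistency theorems do not use the lemma. The example does not affect the result of \citet{H21} either, since Gaussian components are excluded there.

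\appendix

\section{Proof of Theorem~\ref{theo:main}, Lemma~\ref{lem:roots} and Corollary~\ref{cor:blocks}}
\label{app:main}

Three facts of complex analysis are used. The first is the maximum principle on a disc. The second is that an entire function on $\C$ without zeros has an entire logarithm. The third is the identity theorem: an entire function on $\C^k$ that vanishes on a nonempty open subset of $\R^k$, or of $i\R^k$, is zero, since its Taylor series at a point of that subset is zero.

\subsection{Proof of Theorem~\ref{theo:main}}

Moving $\E[X_1]$ from the signal to the noise leaves the observations unchanged. It multiplies $\Phi(z,w)$ by $\exp(-(z+w)^T\E[X_1])$, which preserves H1 and H2. We may thus suppose that both signals are centered, and we have to prove that $R_K=R_{\tilde K}$ and $P=\tilde P$.

\medskip\noindent
\emph{Step 1: the equation.}
Let $\phi$ and $\tilde\phi$ be the characteristic functions of $P$ and $\tilde P$. Computing those of $Y_1$ and $(Y_1,Y_2)$ under both parameters gives, for $s,t\in\R^d$,
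\begin{equation}
\label{eq:cf}
\phi(t)F(it)=\tilde\phi(t)\tilde F(it)\,,\qquad
\phi(s)\phi(t)\Phi(is,it)=\tilde\phi(s)\tilde\phi(t)\tilde\Phi(is,it)\,.
\end{equation}
Multiply the second equality by $\tilde F(is)\tilde F(it)$, use the first one on the right-hand side, and cancel $\phi(s)\phi(t)$, which is nonzero for small $s$ and $t$. This yields \eqref{eq:main} near the origin of $i\R^{2d}$, hence on $\C^{2d}$ by the identity theorem.

\medskip\noindent
\emph{Step 2: the marginal law.}
Fix $u\in\R^d$, and put $f(\zeta)=F(\zeta u)$ and $\tilde f(\zeta)=\tilde F(\zeta u)$ for $\zeta\in\C$. Let $\zeta_0\in\C$. By H1 and the identity theorem, there is a \emph{real} vector $w$ such that $\Phi(\zeta_0u,w)\neq0$ or $\Phi(w,\zeta_0u)\neq0$. According to the case, \eqref{eq:main} gives one of the following equalities of meromorphic functions of $\zeta$:
\begin{equation}
\label{eq:quotient}
\frac{\tilde f(\zeta)}{f(\zeta)}=\frac{\tilde\Phi(\zeta u,w)\,F(w)}{\Phi(\zeta u,w)\,\tilde F(w)}
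\qquad\text{or}\qquad
\frac{\tilde f(\zeta)}{f(\zeta)}=\frac{\tilde\Phi(w,\zeta u)\,F(w)}{\Phi(w,\zeta u)\,\tilde F(w)}\,.
\end{equation}
As $w$ is real, $\tilde F(w)>0$, so the denominator on the right is nonzero at $\zeta_0$. Thus $\tilde f/f$ has no poles. Exchanging the two parameters shows that it has no zeros.

Moreover $f(0)=\tilde f(0)=1$, and $f'(0)=\tilde f'(0)=0$ because the signals are centered. For $|\zeta|=r$ we have $|f(\zeta)|\leq F(ru)+F(-ru)$, and likewise for $\tilde f$, so H2 provides the growth condition of Lemma~\ref{lem:roots}. Hence $f=\tilde f$, and $\zeta=1$ gives $F(u)=\tilde F(u)$.

\medskip\noindent
\emph{Step 3: the joint law and the noise.}
Since $F=\tilde F>0$ on $\R^d$, equation \eqref{eq:main} gives $\Phi=\tilde\Phi$ on $\R^{2d}$, hence on $\C^{2d}$. So $R_K$ and $R_{\tilde K}$ have the same characteristic function and are equal. The first equality in \eqref{eq:cf} now gives $\phi=\tilde\phi$ on $\{t\in\R^d:F(it)\neq0\}$. This set is dense by the identity theorem, so $\phi=\tilde\phi$ by continuity, and $P=\tilde P$. \qed

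\subsection{Proof of Lemma~\ref{lem:roots}}
\label{app:lemma}

Write $\tilde f=f\rme^{g}$ with $g$ entire and $g(0)=0$. Then $g'(0)=\tilde f'(0)-f'(0)=0$, so that for every integer $n\geq1$ the function
\[
H_n(\zeta)=f(\zeta)\left(\frac{\rme^{g(\zeta)/n}-1}{\zeta^2}\right)^{n}
\]
is entire. Since $|f|^{1/n}|\rme^{g/n}|=|\tilde f|^{1/n}$, on the circle $|\zeta|=r$ we have
\[
|H_n|^{1/n}\leq\frac{|\tilde f|^{1/n}+|f|^{1/n}}{r^2}\leq\frac{2M(r)^{1/n}}{r^2}\,.
\]
By the maximum principle for $H_n$, the last bound holds on the whole disc. Take $r=c\sqrt n$ with $c>0$ fixed. For $|\zeta|\leq c\sqrt n$, the bound reads
\[
|f(\zeta)|^{1/n}\cdot n\,\big|\rme^{g(\zeta)/n}-1\big|\leq\frac{2|\zeta|^2}{c^2}\,M(c\sqrt n)^{1/n}\,.
\]
Fix $\zeta$ with $f(\zeta)\neq0$ and let $n\to\infty$. The left-hand side tends to $|g(\zeta)|$, and $\limsup_n M(c\sqrt n)^{1/n}\leq1$ by the growth condition. Thus $|g(\zeta)|\leq2|\zeta|^2/c^2$ for every $c>0$. So $g$ vanishes wherever $f$ does not, and $\tilde f=f\rme^g=f$. \qed

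\subsection{Proof of Corollary~\ref{cor:blocks}}

Center both blocks. Step~1 gives $\Phi(z,w)\tilde F_1(z)\tilde F_2(w)=\tilde\Phi(z,w)F_1(z)F_2(w)$. In Step~2, the first case of \eqref{eq:quotient} is always available for $\tilde F_1/F_1$, with $F_2(w)$ and $\tilde F_2(w)$ on the right. The second is always available for $\tilde F_2/F_2$, with $F_1(w)$ and $\tilde F_1(w)$ on the right. Hence $F_1=\tilde F_1$ and $F_2=\tilde F_2$. Step~3 then identifies the law of $(X_1,X_2)$ and the law of each noise. \qed

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:example}

Let $p$ be a probability density on $\R$, and let $a,b:\R\to(-1,1)$ be measurable with $\int ap=\int bp=0$. Then
\[
K_{p,a,b}(x,\rmd x')=\big(1+a(x)b(x')\big)\,p(x')\,\rmd x'
\]
is a transition kernel with stationary density $p$. It has no other stationary law. Indeed, a stationary law $\nu$ has density $(1+\nu(a)b)p$, so $\nu(a)=\nu(a)\int abp$, and therefore $\nu(a)=0$.

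Write $x\in[0,2)$ as $x=k+s$ with $k\in\{0,1\}$ and $s\in[0,1)$. Take $K=K_{p,a,b}$ with
\[
p(x)=\rme^{ks-1}\,,\qquad a(x)=1-k-\frac1\rme\,,\qquad b(x)=s-\frac{3}{2\rme}\,,
\]
all three functions being zero outside $[0,2)$. The required conditions follow from $\int_0^1\rme^s\rmd s=\rme-1$ and $\int_0^1s\rme^s\rmd s=1$.

\medskip\noindent
\emph{The noisy chain is Markov.}
Let $\gamma$ be the standard Gaussian density, and define
\[
\tilde p=p*\gamma\,,\qquad
\pi_y(\rmd x)=\frac{p(x)\gamma(y-x)}{\tilde p(y)}\,\rmd x\,,\qquad
\tilde a(y)=\pi_y(a)\,,\qquad \tilde b(y)=\pi_y(b)\,.
\]
The functions $\tilde a$ and $\tilde b$ take values in $(-1,1)$, and $\int\tilde a\tilde p=\int\tilde b\tilde p=0$ by Fubini's theorem. Set $\tilde K=K_{\tilde p,\tilde a,\tilde b}$. For fixed $y$, the density of $\pi_y$ at $k+s$ is proportional to
\[
\rme^{ks-(k+s)^2/2+y(k+s)}=\rme^{yk-k^2/2}\,\rme^{ys-s^2/2}\,,
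\]
so $k$ and $s$ are independent under $\pi_y$. The factor $1+a(x_j)b(x_{j+1})$ depends only on $(k_j,s_{j+1})$, so these factors are independent under $\pi_{y_1}\otimes\dots\otimes\pi_{y_n}$. Under $\po_{K,\mathcal N(0,1)}$, the density of $(Y_1,\dots,Y_n)$ is therefore
\[
\prod_{j=1}^n\tilde p(y_j)\int\prod_{j=1}^{n-1}\big(1+a(x_j)b(x_{j+1})\big)\prod_{j=1}^n\pi_{y_j}(\rmd x_j)
=\prod_{j=1}^n\tilde p(y_j)\prod_{j=1}^{n-1}\big(1+\tilde a(y_j)\tilde b(y_{j+1})\big)\,.
\]
This proves that $\po_{K,\mathcal N(0,1)}=\po_{\tilde K,\delta_0}$, and in particular that
\begin{equation}
\label{eq:gauss}
\tilde\Phi(z,w)=\rme^{(z^2+w^2)/2}\,\Phi(z,w)\,.
\end{equation}
Since $\mu_K$ has compact support, both stationary laws are in $\M_2$. They are not translates, as $\mu_{\tilde K}$ has support $\R$.

\medskip\noindent
\emph{Both chains satisfy H1 and neither is i.i.d.}
By \eqref{eq:gauss}, it is enough to treat $K$. We have
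\[
\Phi(z,w)=F(z)F(w)+\alpha(z)\beta(w)\,,
\]
where $\alpha$ and $\beta$ are the Laplace transforms of $ap$ and $bp$. Neither is identically zero, so $X_1$ and $X_2$ are dependent. Suppose that $\Phi(z_0,\cdot)$ vanishes identically. Since $\beta(0)=0$, taking $w=0$ gives $F(z_0)=0$, and then $\alpha(z_0)=0$. Now $F=G_0+G_1$ and $\alpha=G_0-F/\rme$, where
\[
G_k(z)=\int_k^{k+1}\rme^{zx}p(x)\,\rmd x=\rme^{kz-1}\int_0^1\rme^{(z+k)s}\,\rmd s\,.
\]
Hence $G_0(z_0)=G_1(z_0)=0$. This requires both $\rme^{z_0}=1$ and $\rme^{z_0+1}=1$, which is impossible. So H1 holds. \qed

\end{document}
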